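\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reduce}{\mathrm{Reduce}}
\newcommand{\Refine}{\mathrm{Refine}}
\allowdisplaybreaks

\title{Optimal Tuning-Free Bilevel Optimization:\\ A New Algorithm and Matching Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tuning-free bilevel methods choose their stepsizes without knowing the problem constants, but their guarantees have been weaker than those of the best tuned methods. We remove this gap for deterministic nonconvex-strongly-convex problems. Our algorithm, A-TFBO, uses only function values and gradients. It finds a point with $\|\nabla\Phi\|^2\le\epsilon$ in $\cO(\kappa^{5/2}M\Delta/\epsilon)$ oracle calls, plus an additive term polylogarithmic in $1/\epsilon$. Here $\kappa$ is the lower-level condition number, $\Delta$ is the initial gap and $M$ is the smoothness constant of the Lagrangian. In the usual normalization the bound is $\cO(\kappa^{7/2}/\epsilon)$. It improves both the best tuning-free bound, $\widetilde\cO(\kappa^4/\epsilon)$, and the best tuned bound, $\widetilde\cO(\kappa^{7/2}/\epsilon)$. We also prove that every deterministic algorithm needs $\Omega(\kappa^{5/2}M\Delta/\epsilon)$ calls, even if it knows all constants and has Hessian-vector products. This determines the complexity up to a universal constant. Finally, we remove the factor $\log^4T$ from the rate of the single-loop method S-TFBO of Yang et al.
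\end{abstract}

\section{Introduction}
Hyperparameter selection, meta-learning and data reweighting all ask for a decision whose quality depends on the solution of a second optimization problem. They are modeled by
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\Phi(x):=f\big(x,y^*(x)\big),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y).
\end{equation}
We take $g(x,\cdot)$ to be strongly convex with condition number $\kappa$, allow $\Phi$ to be nonconvex, and look for $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$. All rates quoted below are converted to this criterion.

Most methods for \eqref{eq:problem} compute their stepsizes from constants that a user rarely knows. Yang, Ban, Huang, Ma and Ji \cite{tfbo} showed that this can be avoided. Their methods D-TFBO and S-TFBO need $\cO(\epsilon^{-2})$ and $\cO(\epsilon^{-1}\log^4\epsilon^{-1})$ gradients and Hessian-vector products, respectively. Shi et al.\ \cite{af2ba} later reached $\widetilde\cO(\kappa^4/\epsilon)$ with an adaptive first-order method. Tuned methods reach $\widetilde\cO(\kappa^{7/2}/\epsilon)$ \cite{cjz}, which is optimal up to logarithmic factors \cite{zhang}. These results leave open the exact complexity, and also whether it can be attained without the constants. We settle both questions for deterministic algorithms (see Table~\ref{tab}).

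\begin{itemize}
\item We propose A-TFBO, which is given no problem constant, no accuracy and no horizon. Its complexity is $\cO(\kappa^{7/2}/\epsilon)$ with no logarithmic factor (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). The initial stepsize enters only through an additive squared logarithm.
\item We prove a lower bound that matches the leading term in every problem constant (Theorem~\ref{thm:lower}). Zhang et al.\ \cite{zhang} leave open the exact logarithmic factors and the case of a large Hessian Lipschitz constant. Our two theorems resolve both for deterministic algorithms with exact oracles.
\item We show that S-TFBO itself, unchanged, converges at the rate $\cO(1/T)$ (Theorem~\ref{thm:stfbo}). The rate proved in \cite{tfbo} is $\cO(\log^4(T)/T)$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lccl}
\toprule
Result & Tuning-free & Hessian-free & Oracle calls\\
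\midrule
D-TFBO \cite{tfbo} & yes & no & $\cO(\epsilon^{-2})$, $\kappa$ not tracked\\
S-TFBO \cite{tfbo} & yes & no & $\cO(\epsilon^{-1}\log^4\epsilon^{-1})$, $\kappa$ not tracked\\
AF$^2$BA \cite{af2ba} & yes & yes & $\widetilde\cO(\kappa^4/\epsilon)$\\
Accelerated F$^2$BA \cite{cmz,cjz} & no & yes & $\widetilde\cO(\kappa^{7/2}/\epsilon)$\\
\textbf{A-TFBO (Corollary~\ref{cor:upper})} & yes & yes & $\cO(\kappa^{7/2}/\epsilon)$\\
\midrule
Lower bound \cite{cjz} & & & $\Omega(\kappa^{5/2}/\epsilon)$\\
Lower bound \cite{zhang} & & & $\Omega(\kappa^{7/2}/(\epsilon\,\mathrm{polylog}\,\kappa))$\\
\textbf{Lower bound (Theorem~\ref{thm:lower})} & & & $\Omega(\kappa^{7/2}/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Complexities when the strong convexity modulus is $1/\kappa$ and all other constants are $\Theta(1)$.}\label{tab}
\end{table}

\section{Related Work}
\textbf{Bilevel Optimization.}
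Finite-time guarantees for implicit differentiation go back to \cite{gw} and were sharpened by warm starts in \cite{jyl,am}. Second derivatives can be avoided through penalties \cite{kwon,cmz} or finite differences \cite{yxj,py}. Tuned single-loop methods attain the order $1/\epsilon$ without logarithms \cite{sgha,zhou}; the bound in \cite{zhou} is $\cO(\kappa^5/\epsilon)$.

\medskip\noindent
\textbf{Adaptive and Tuning-free Algorithms.}
The methods of \cite{tfbo} and the Riemannian method of \cite{rhd} build on AdaGrad-Norm \cite{ward}. AF$^2$BA \cite{af2ba} is the closest algorithm to ours, since it backtracks on inexact values of $\Phi$. It covers a uniform Polyak--\L ojasiewicz setting that we do not treat. Its $\widetilde\cO(\kappa^4/\epsilon)$ bound is stated for a sufficiently large prescribed horizon and for initial smoothness guesses of the right order. For a single strongly convex function, Lan, Ouyang and Zhang \cite{loz} reduce the gradient norm at the optimal rate without any constants, using a regularization scheme related to \cite{az}.

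\medskip\noindent
\textbf{Lower Bounds.}
Chen, Ji and Zhang \cite{cjz} proved $\Omega(\kappa^{5/2}/\epsilon)$ with a quadratic lower level, using the zero-chain method of \cite{carmon}. Zhang et al.\ \cite{zhang} reached the exponent $7/2$ with a recursive hierarchy of chains. Their bound also covers randomized algorithms, which ours does not. It loses a power of $\log(2+\rho/\mu)$ and requires $1\le\rho/\mu\le\kappa^2$, where $\rho$ is the Hessian Lipschitz constant and $\mu$ is the strong convexity modulus. Stochastic oracles are treated in \cite{zhang,py}.

\section{Algorithm}
\subsection{Hypergradient and Value Estimates}
A \emph{state} is a triple $w=(x,y,v)$. Its Lagrangian is
\[
\cL(w)=f(x,y)-\langle v,\nabla_yg(x,y)\rangle .
\]
The vector $\nabla_x\cL$ is the usual hypergradient estimate, and $\nabla_y\cL=0$ is the usual linear system for $v$. We also use $\cL(w)$ as an estimate of $\Phi(x)$. As in adjoint error correction \cite{pg}, its error is quadratic in the residuals. To avoid second derivatives we set, for $\tau>0$,
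\begin{align*}
h_\tau(w)&=\nabla_xf(x,y)-\tfrac1\tau\big[\nabla_xg(x,y+\tau v)-\nabla_xg(x,y)\big],\\
R_\tau(w)&=\tfrac1{\tau^2}\big[g(x,y+\tau v)-g(x,y)-\tau\langle v,\nabla_yg(x,y)\rangle\big]-\langle v,\nabla_yf(x,y)\rangle .
\end{align*}
As a function of $v$, $R_\tau$ has the same smoothness and strong convexity constants as $g(x,\cdot)$. It is a rescaled linear tilt of $g$, of the kind used in \cite{zhang}.

\subsection{A Tuning-Free Inner Solver}
Algorithm~\ref{alg:reduce} divides the gradient norm of a strongly convex function by five. It is a variant of accumulative regularization \cite{az,loz}, and we include it to keep the paper self-contained.

It calls $\mathrm{AGD}(\psi,u,\nu)$, which is Nesterov's method with backtracking \cite{nes} in the following form. Start from $A=0$, $p=z=u$ and $\hat L=\nu$. While $A<16/\nu$, let $a>0$ solve $\hat La^2=A+a$, and put
\[
q=\frac{Ap+az}{A+a},\qquad p^+=q-\frac{\nabla\psi(q)}{\hat L}.
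\]
If $\psi(p^+)\le\psi(q)-\|\nabla\psi(q)\|^2/(2\hat L)$, replace $(A,p,z)$ by $(A+a,p^+,z-a\nabla\psi(q))$. Otherwise double $\hat L$. When the loop ends, return $p$.

\begin{algorithm}[h]
\caption{$\Reduce(\phi,u_0)$}\label{alg:reduce}
\small
\begin{algorithmic}[1]
\STATE $G=\|\nabla\phi(u_0)\|$; if $G=0$, return $u_0$
\STATE $\sigma=\|\nabla\phi(u_0-\nabla\phi(u_0))-\nabla\phi(u_0)\|/G$
\LOOP
\STATE $s=0$, $\psi_0=\phi$
\REPEAT
\STATE $s\leftarrow s+1$, \ $\psi_s=\psi_{s-1}+2^{s-1}\sigma\|\cdot-u_{s-1}\|^2$, \ $u_s=\mathrm{AGD}(\psi_s,u_{s-1},2^s\sigma)$
\UNTIL{$\|\nabla\psi_s(u_s)\|\le G/10$}
\STATE if $\|\nabla\phi(u_s)\|\le G/5$, return $u_s$; otherwise $\sigma\leftarrow\sigma/2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

One \emph{refinement} of a state is $\Refine_\tau(x,y,v)=(x,y^+,v^+)$, where
\[
y^+=\Reduce\big(g(x,\cdot),y\big),\qquad v^+=\Reduce\big(R_\tau(x,y^+,\cdot),v'\big),
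\]
and $v'$ is whichever of $v$ and $0$ gives the smaller $\|\nabla_vR_\tau(x,y^+,\cdot)\|$.

\subsection{Accelerated Tuning-Free Bilevel Optimization: A-TFBO}
Algorithm~\ref{alg:main} stores four states. They sit at the initial point, at the best point by value, at the best point by gradient norm, and at the end of the latest walk.

\begin{algorithm}[h]
\caption{\textbf{A}ccelerated \textbf{T}uning-\textbf{F}ree \textbf{B}ilevel \textbf{O}ptimizer (A-TFBO)}\label{alg:main}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $y_0$ and any $d_1>0$. Set $w^{\rm init}=w^{\rm val}=w^{\rm grad}=w^{\rm end}=w_0:=(x_0,y_0,0)$
\FOR{epoch $k=1,2,\dots$}
\STATE $\tau=4^{-k}$; apply $\Refine_\tau$ to each of the four states $3k$ times\label{line:refine}
\STATE let $\cL_k$ and $H_k$ be the least values of $\cL$ and of $\|h_\tau\|$ over the four states
\STATE simultaneously copy states attaining them to $w^{\rm val}$ and $w^{\rm grad}$; \textbf{output} the $x$-part $\hat x_k$ of $w^{\rm grad}$
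\STATE if $k>1$: set $d_k=2d_{k-1}$ if $\cL_k\le\cL_{k-1}-\frac14(k-1)d_{k-1}H_{k-1}$, and $d_k=d_{k-1}/2$ otherwise
\STATE $w=(x,y,v)\leftarrow w^{\rm val}$
\WHILE{$\|h_\tau(w)\|>H_k/2$ and this epoch has made fewer than $k$ steps}
\STATE $w\leftarrow\Refine_\tau\big(x-d_kh_\tau(w)/\|h_\tau(w)\|,\,y,\,v\big)$
\ENDWHILE
\STATE $w^{\rm end}\leftarrow w$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Design of the walk.}
We call the while loop the \emph{walk}. Each of its steps costs one refinement. This keeps the inner error of the order of the step length, so no inner tolerance has to be chosen.

\medskip\noindent\textbf{Design of the step length.}
A reliable descent test needs accurate values of $\Phi$, and computing them at every step would cost a logarithmic factor. We therefore test a whole walk at once. Line~\ref{line:refine} costs a constant multiple of a full walk and makes the errors exponentially small in $k$. Keeping $w^{\rm init}$ protects against wrong decisions in the first epochs.

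\begin{remark}
The analysis assumes exact arithmetic. If Hessian-vector products are available, one may take $\tau=0$, reading $h_0$ and $R_0$ as limits. All bounds below remain valid.
\end{remark}

\section{Theoretical Analysis}
\subsection{Technical Challenges}
\begin{itemize}
\item Without the strong convexity modulus, a small residual does not certify a small error. The algorithm never knows whether its estimates can be trusted yet.
\item The complexity must be linear in the smoothness constant of $\Phi$. The bounds in \cite{tfbo} involve higher powers of it.
\item A tight lower bound must place most of the curvature of a hard function in third derivatives of $g$. Our embedding does this only for functions of small amplitude, whereas a long chain has a large range.
\end{itemize}

\subsection{Assumptions and Definitions}
\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$. An oracle call returns $f$, $g$, $\nabla f$ and $\nabla g$ at one point.
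\end{definition}
\begin{assumption}\label{as:1}
$f$ is $C^1$, $g$ is $C^2$, and $g(x,\cdot)$ is $\mu$-strongly convex for each $x$.
\end{assumption}
\begin{assumption}\label{as:2}
$\|\nabla_yf\|\le C$ everywhere. The maps $\nabla f$ and $\nabla g$ are Lipschitz with constants $L_f>0$ and $L_g$. The Jacobian of $\nabla_yg$ with respect to $(x,y)$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
$\Phi(x_0)-\inf\Phi\le\Delta<\infty$.
\end{assumption}
The assumptions of \cite{tfbo} imply these, with $\rho=\sqrt2L_{g,2}$ in their notation. We write
\[
\kappa=L_g/\mu,\qquad M=L_f+2\rho C/\mu,\qquad \ell=\kappa^2M .
\]
In Sections~\ref{sec:upper} and~\ref{sec:lower} and their proofs, $\cO(\cdot)$ and $\lesssim$ hide only universal constants.

\subsection{Convergence and Complexity Analysis for Algorithm~\ref{alg:main}}\label{sec:upper}
We first bound the cost of a refinement.
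\begin{proposition}\label{prop:reduce}
If $\phi$ is $\mu$-strongly convex and $L_g$-smooth, then $\Reduce(\phi,u_0)$ returns $u$ with $\|\nabla\phi(u)\|\le\|\nabla\phi(u_0)\|/5$ after $\cO(\sqrt\kappa)$ evaluations of $\phi$ and $\nabla\phi$.
\end{proposition}

Call a state \emph{admissible} if $\|v\|\le2C/\mu$, and measure its error by
\[
e(w)=\|\nabla_yg(x,y)\|/\mu+\|\nabla_y\cL(w)\|/M .
\]
\begin{proposition}\label{prop:error}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold for every admissible $w=(x,y,v)$ and every $x'$.
\begin{enumerate}
\item[(a)] $|\cL(w)-\Phi(x)|\le Me(w)^2/2$ and $\|h_\tau(w)-\nabla\Phi(x)\|\le2\kappa Me(w)+M\tau C/\mu$.
\item[(b)] $\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\ell\|x'-x\|^2$.
\item[(c)] $w^+=\Refine_\tau(x',y,v)$ is admissible, and $e(w^+)\le e(w)/2+\kappa\|x'-x\|+2\tau C/\mu$.
\end{enumerate}
\end{proposition}

The choices of $y_0$ and $d_1$ affect our bound only through
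\[
\Gamma=e(w_0)+2\kappa d_1+\frac{8C}\mu,\qquad
\Lambda_\epsilon=\log\Big(\frac{\Gamma}{\kappa d_1}+\frac{\kappa M\Gamma}{\sqrt\epsilon}+\frac{\sqrt\epsilon}{\ell d_1}\Big).
\]
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, there is a universal constant $c$ such that, for every $\epsilon>0$, the outputs of Algorithm~\ref{alg:main} satisfy
\[
\|\nabla\Phi(\hat x_K)\|^2\le\epsilon\qquad\text{for all }K\ge c\big(\sqrt{\ell\Delta/\epsilon}+\Lambda_\epsilon\big).
\]
\end{theorem}
\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, the latest output is $\epsilon$-stationary at all times after
\[
{\rm Gc}(\epsilon)=\cO\Big(\frac{\kappa^{5/2}M\Delta}{\epsilon}+\sqrt\kappa\,\Lambda_\epsilon^2\Big)
\]
oracle calls. If $C,L_f,L_g,\rho,\Delta,d_1$ are $\Theta(1)$, $\|\nabla_yg(x_0,y_0)\|=\cO(1)$ and $\epsilon\le1$, then ${\rm Gc}(\epsilon)=\cO(\kappa^{7/2}/\epsilon)$.
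\end{corollary}
The guarantee concerns a point that the algorithm names, and a single run serves every $\epsilon$.

\subsection{A Matching Lower Bound}\label{sec:lower}
Here the algorithm knows all the constants. Each call may also return the product of $\nabla^2g$ with one vector of the algorithm's choice.
\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $C,L_f,\mu,\Delta>0$, $\rho\ge0$, $L_g\ge225\mu$ and
\begin{equation}\label{eq:range}
0<\epsilon\le c\,\kappa^2\min\Big\{M\Delta,\ \frac{C^2L_f^2}{M^2},\ \frac{C^4}{M\Delta}\Big\}.
\end{equation}
For every deterministic algorithm that makes at most $c\,\kappa^{5/2}M\Delta/\epsilon$ calls, there is a finite-dimensional $C^\infty$ instance on which its output is not $\epsilon$-stationary. The instance satisfies Assumptions~\ref{as:1}--\ref{as:3} with $x_0=0$ and $y^*(0)=0$, and its $f$ is jointly $C$-Lipschitz.
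\end{theorem}
These instances also satisfy the assumptions of \cite{tfbo}. For small $\epsilon$, the deterministic complexity is therefore
\[
\Theta\Big(\kappa^{5/2}\Big(L_f+\frac{\rho C}{\mu}\Big)\frac\Delta\epsilon\Big),
\]
whether or not the constants are known. When $C=L_f=L_g=\rho=\Delta=1$, condition \eqref{eq:range} only asks that $\epsilon$ be below a universal constant, and the complexity is $\Theta(\kappa^{7/2}/\epsilon)$.

\subsection{A Sharper Analysis of S-TFBO}
A-TFBO has inner loops and evaluates functions, while S-TFBO \cite{tfbo} does neither. With all gradients taken at $(x_t,y_t,v_t)$, S-TFBO sets
\begin{gather*}
\alpha_{t+1}^2=\alpha_t^2+\|\nabla_x\cL\|^2,\quad\beta_{t+1}^2=\beta_t^2+\|\nabla_yg\|^2,\quad\gamma_{t+1}^2=\gamma_t^2+\|\nabla_y\cL\|^2,\quad\varphi_t=\max\{\beta_t,\gamma_t\},\\
x_{t+1}=x_t-\frac{\nabla_x\cL}{\alpha_{t+1}\varphi_{t+1}},\qquad y_{t+1}=y_t-\frac{\nabla_yg}{\beta_{t+1}},\qquad v_{t+1}=v_t+\frac{\nabla_y\cL}{\varphi_{t+1}} .
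\end{gather*}
The logarithms in \cite[Theorem 2]{tfbo} arise because the bounds on $\alpha_t$ and $\varphi_t$ used there grow with $t$. In fact both sequences are bounded.
\begin{theorem}\label{thm:stfbo}
Under Assumptions~\ref{as:1}--\ref{as:3} and for any $\alpha_0,\beta_0,\gamma_0>0$, S-TFBO satisfies $\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le B/T$ for all $T\ge1$. The constant $B$ depends only on the problem constants and the initialization.
\end{theorem}

\section{Conclusion}
For deterministic nonconvex-strongly-convex bilevel optimization, not knowing the problem constants costs at most a universal factor in the leading term of the oracle complexity. Our results are theoretical, and we have not evaluated A-TFBO numerically. It remains open whether Theorem~\ref{thm:lower} extends to randomized algorithms without a logarithmic loss, and whether Theorem~\ref{thm:upper} has a stochastic counterpart.

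\begin{thebibliography}{99}\small
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{am} M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{cjz} L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.
\bibitem{cmz} L. Chen, Y. Ma and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025.
\bibitem{gw} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem{sgha} Z. Gu, Q. Wu and J. Yang. SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211.
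\bibitem{jyl} K. Ji, J. Yang and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.
\bibitem{kwon} J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
\bibitem{loz} G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
\bibitem{nes} Y. Nesterov. Universal gradient methods for convex optimization problems. Math. Program., 2015.
\bibitem{py} L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
\bibitem{pg} N. Pierce and M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Review, 2000.
\bibitem{af2ba} X. Shi, Y. Du, R. Xiao, M.-C. Yue and R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak--\L ojasiewicz condition. arXiv:2512.24291.
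\bibitem{rhd} X. Shi, R. Xiao and R. Jiang. An adaptive algorithm for bilevel optimization on Riemannian manifolds. 2025.
\bibitem{ward} R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. JMLR, 2020.
\bibitem{tfbo} Y. Yang, H. Ban, M. Huang, S. Ma and K. Ji. Tuning-free bilevel optimization: New algorithms and convergence analysis. arXiv:2410.05140.
\bibitem{yxj} Y. Yang, P. Xiao and K. Ji. Achieving $\cO(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.
\bibitem{zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.
\bibitem{zhou} Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.
\end{thebibliography}

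\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Proof Sketch}
Notation introduced in one of the following sections is local to it.

\medskip\noindent\textbf{Theorem~\ref{thm:upper}.}
\textbf{Step 1:} After $\cO(\Lambda_\epsilon)$ epochs, the stored states are accurate.
\textbf{Step 2:} From then on, an epoch with a short step either passes the descent test or lowers the best gradient norm by a constant factor.
\textbf{Step 3:} Few epochs can move $d_k$ away from the scale $\sqrt\epsilon/\ell$, and this bounds the number of all epochs.

\medskip\noindent\textbf{Theorem~\ref{thm:lower}.}
\textbf{Step 1:} We build a zero-chain from a smoothed binary search. Its level-$j$ part has amplitude $2^j$ and length scale $2^{3j/4}$, hence curvature $2^{-j/2}$. These curvatures are summable, which is why no logarithm is lost.
\textbf{Step 2:} We put the coarse levels into $f$ and carry the fine levels in extra lower-level coordinates.
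\textbf{Step 3:} A quadratic block makes each link cost $\Omega(\sqrt\kappa)$ calls.

\section{Proofs of Preliminary Results}
\begin{lemma}\label{lem:agd}
Let $\psi$ be $\nu$-strongly convex and $L$-smooth, with minimizer $u^*$. Then $\mathrm{AGD}(\psi,u,\nu)$ uses $\cO(\sqrt{L/\nu})$ evaluations and returns $p$ with $\|p-u^*\|\le\|u-u^*\|/4$.
\end{lemma}
\begin{proof}
At an accepted step, convexity and $A+a=\hat La^2$ give
\begin{align*}
(A+a)\psi(p^+)-A\psi(p)-a\psi(u^*)&\le a\langle\nabla\psi(q),z-u^*\rangle-\tfrac{a^2}2\|\nabla\psi(q)\|^2\\
&=\tfrac12\|z-u^*\|^2-\tfrac12\|z-a\nabla\psi(q)-u^*\|^2 .
\end{align*}
Summing, $\frac{A\nu}2\|p-u^*\|^2\le A(\psi(p)-\psi(u^*))\le\frac12\|u-u^*\|^2$. At the end $A\nu\ge16$, which gives the distance bound. The test passes once $\hat L\ge L$, so $\hat L\le2L$ and there are at most $\log_2(2L/\nu)$ rejections. Each accepted step raises $\sqrt A$ by at least $a/(2\sqrt{A+a})=1/(2\hat L^{1/2})$.
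\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
The first value of $\sigma$ lies in $[\mu,L_g]$. Fix one pass of the outer loop. Let $u_s^*$ minimize $\psi_s$, and put $D_s=\|u_s-u_s^*\|$, so that $D_0\le G/\mu$. Comparing $\psi_s$ at $u_s^*$ and at $u_{s-1}^*$ gives $\|u_s^*-u_{s-1}\|\le D_{s-1}$. By Lemma~\ref{lem:agd},
\[
D_s\le4^{-s}G/\mu,\qquad\|u_s-u_{s-1}\|\le\tfrac54D_{s-1}.
\]
Since $\psi_s$ is $(L_g+2^{s+1}\sigma)$-smooth, $\|\nabla\psi_s(u_s)\|\le3\kappa2^{-s}G$. The pass therefore ends at some $S=\cO(\log2\kappa)$, and it costs $\cO(\sqrt{L_g/\sigma}+\log2\kappa)$ evaluations. Moreover,
\[
\|\nabla\phi(u_S)\|\le\frac G{10}+\sum_{s=1}^S2^s\sigma\|u_S-u_{s-1}\|\le\frac G{10}+\sum_{s\ge1}2^s\sigma\cdot\frac53\,4^{1-s}\frac G\mu\le\frac G{10}+\frac{7\sigma G}\mu .
\]
So the pass returns if $\sigma\le\mu/70$, and hence $\sigma\ge\mu/140$ throughout. The total cost is $\cO(\sqrt\kappa+\log^22\kappa)=\cO(\sqrt\kappa)$.
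\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Put $a=\|\nabla_yg(x,y)\|/\mu\ge\|y-y^*(x)\|$, $b=\|\nabla_y\cL(w)\|/M$ and $\theta=\tau C/\mu$. Admissibility makes $\cL(\cdot,\cdot,v)$ an $M$-smooth function. Integrating the Jacobian of $\nabla_yg$ from $y$ to $y+\tau v$ gives
\begin{equation}\label{eq:fd}
\max\big\{\|h_\tau-\nabla_x\cL\|,\ \|\nabla_vR_\tau+\nabla_y\cL\|\big\}\le\rho\tau\|v\|^2/2\le M\theta .
\end{equation}
For any fixed $v$ we have $\Phi(\cdot)=\cL(\cdot,y^*(\cdot),v)$. The map $y^*$ is $C^1$ with $\|\nabla y^*\|\le\kappa$.

(a) Smoothness gives $|\cL(w)-\Phi(x)|\le Mab+Ma^2/2\le Me(w)^2/2$. By the chain rule, $\nabla\Phi=\nabla_x\cL+(\nabla y^*)^\top\nabla_y\cL$ at $(x,y^*(x),v)$. Hence $\|\nabla\Phi(x)-\nabla_x\cL(w)\|\le Ma+\kappa M(a+b)\le2\kappa Me(w)$. Now apply \eqref{eq:fd}.

(b) Let $v^*(x)$ solve $\nabla_y\cL(x,y^*(x),v)=0$, so that $\|v^*(x)\|\le C/\mu$. Apply the $M$-smoothness of $\cL(\cdot,\cdot,v^*(x))$ between $(x,y^*(x))$ and $(x',y^*(x'))$. The remainder is at most $\frac M2(1+\kappa^2)\|x'-x\|^2\le\ell\|x'-x\|^2$.

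(c) Replacing $x$ by $x'$ raises $e$ by at most $(\kappa+1)\|x'-x\|\le2\kappa\|x'-x\|$, so we may assume $x'=x$. We have $\nabla_vR_\tau(x,y^+,0)=-\nabla_yf(x,y^+)$. Strong convexity then gives $\mu\|v^+\|\le C/5+C$, so $w^+$ is admissible.

Let $a^+,b^+$ be the two errors of $w^+$. Then $a^+\le a/5$ and $\|y^+-y\|\le6a/5$. Using \eqref{eq:fd} before and after the second call to $\Reduce$, we get $b^+\le\frac15(b+\frac65a+\theta)+\theta$. Thus $a^++b^+\le\frac{11}{25}a+\frac15b+\frac65\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\subsection{Notation}
Put $\delta=\sqrt\epsilon$, $\xi_k=4^{-k}\Gamma$ and $\chi_k=3\kappa M\xi_k$. Epoch $k$ is \emph{successful} if $d_{k+1}=2d_k$. Let $k_0\ge1$ be the least integer with
\[
2^{-k_0}\Gamma\le\min\{\kappa d_1,\ \delta/(300\kappa M)\}.
\]
Then $k_0=\cO(\Lambda_\epsilon)$. Since $2^{1-k}d_1\le d_k\le2^{k-1}d_1$, we have
\begin{equation}\label{eq:k0}
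\xi_k\le\kappa d_k/2\quad\text{and}\quad\chi_k\le\delta/200\qquad\text{for }k\ge k_0 .
\end{equation}
Finally, set $\widetilde H_k=H_k+2\chi_k$ and $\widetilde\cL_k=\cL_k+M\xi_k^2$.

\subsection{Accuracy of the States}
\begin{lemma}\label{lem:acc}
After line~\ref{line:refine} of epoch $k$, the four states satisfy $|\cL-\Phi|\le M\xi_k^2/2$ and $\|h_\tau-\nabla\Phi\|\le\chi_k$. Every state of the walk in epoch $k$ satisfies $\|h_\tau-\nabla\Phi\|\le\chi_k+4\ell d_k$.
\end{lemma}
\begin{proof}
All states are admissible, and $\tau C/\mu\le\xi_k/8$. Suppose that the four states enter epoch $k$ with $e\le2^{k-1}\Gamma$, as they do for $k=1$. By Proposition~\ref{prop:error}(c), after line~\ref{line:refine} they have
\[
e\le8^{-k}2^{k-1}\Gamma+4\tau C/\mu\le\xi_k .
\]
Along the walk, $e(w^+)\le e(w)/2+\kappa d_k+\xi_k/4$. Hence $e\le\xi_k+2\kappa d_k\le2^k\Gamma$ throughout the walk, which closes the induction. Proposition~\ref{prop:error}(a) gives the claims.
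\end{proof}

If $x$ belongs to one of the four states that enter epoch $k$, the lemma gives
\begin{equation}\label{eq:pool}
\widetilde H_k\le\|\nabla\Phi(x)\|+3\chi_k,\qquad\widetilde\cL_k\le\Phi(x)+\tfrac32M\xi_k^2 .
\end{equation}
Apply this in epoch $k+1$ to $w^{\rm grad}$ and to $w^{\rm val}$, and use $\xi_{k+1}=\xi_k/4$. It follows that $\widetilde H_k$ and $\widetilde\cL_k$ are nonincreasing. Also $\widetilde H_k\ge\|\nabla\Phi(\hat x_k)\|$ and $\widetilde\cL_k\ge\inf\Phi$.

\subsection{Descent in the Objective Function}
\begin{lemma}\label{lem:descent}
Let $k\ge k_0$, $H_k\ge\delta/2$ and $d_k\le\delta/(64\ell)$. Then epoch $k$ is successful, or $\widetilde H_{k+1}\le\frac34\widetilde H_k$.
\end{lemma}
\begin{proof}
We have $\ell d_k\le H_k/32$. By \eqref{eq:k0}, the gradient error along the walk is at most $6\ell d_k$, and $M\xi_k^2\le\ell d_k^2/4$. By Proposition~\ref{prop:error}(b), each step lowers $\Phi$ by at least
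\[
d_k(H_k/2-6\ell d_k)-\ell d_k^2\ge\tfrac9{32}d_kH_k .
\]
If the walk makes $k$ steps, then $\cL_{k+1}\le\cL_k-\frac9{32}kd_kH_k+M\xi_k^2\le\cL_k-\frac14kd_kH_k$, so the epoch is successful. Otherwise the walk ends at a point with $\|\nabla\Phi\|\le H_k/2+6\ell d_k\le\frac{11}{16}H_k$. Then \eqref{eq:pool} gives $\widetilde H_{k+1}\le\frac{11}{16}H_k+\frac34\chi_k\le\frac34\widetilde H_k$.
\end{proof}

\subsection{Counting the Epochs}
Suppose that $K>k_0$ and $\|\nabla\Phi(\hat x_K)\|>\delta$. For $k_0\le k\le K$ we then have $\widetilde H_k>\delta$, and so $H_k\ge\delta/2$. Choose $d_*\in(\frac\delta{128\ell},\frac\delta{64\ell}]$ such that $j_k=\log_2(d_k/d_*)$ is an integer. In each epoch $k\in[k_0,K)$, the number $|j_k|$ changes by exactly one. It increases only in the following two cases.

\medskip\noindent\textbf{Case 1: the epoch is successful and $d_k\ge d_*$.}
Then $\widetilde\cL_k$ drops by at least $kd_*\delta/8\ge k\epsilon/(1024\ell)$. Applying \eqref{eq:pool} to $w^{\rm init}$ and using $M\xi_k^2=\chi_k^2/(9\ell)$, we get $\widetilde\cL_{k_0}-\inf\Phi\le\Delta+\epsilon/\ell$. The indices of $S_1$ distinct epochs sum to at least $S_1^2/2$. So the number $S_1$ of such epochs satisfies $S_1^2\le2048(\ell\Delta/\epsilon+1)$.

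\medskip\noindent\textbf{Case 2: the epoch is unsuccessful and $d_k\le d_*$.}
Lemma~\ref{lem:descent} gives $\widetilde H_{k+1}\le\frac34\widetilde H_k$. Proposition~\ref{prop:error}(b) implies $\|\nabla\Phi(x_0)\|^2\le4\ell\Delta$, so $\widetilde H_{k_0}\le2\sqrt{\ell\Delta}+\delta$ by \eqref{eq:pool}. The number of such epochs is therefore $S_2\le\log_{4/3}(1+2\sqrt{\ell\Delta/\epsilon})\le8\sqrt{\ell\Delta/\epsilon}$.

\medskip
Since $|j_K|\ge0$, we obtain $K-k_0\le|j_{k_0}|+2S_1+2S_2$. Moreover $|j_{k_0}|\le k_0+|\log_2(d_1/d_*)|=\cO(\Lambda_\epsilon)$, because $\ell d_1\le\kappa M\Gamma$. As $\Lambda_\epsilon\ge\log2$, we conclude that $K=\cO(\sqrt{\ell\Delta/\epsilon}+\Lambda_\epsilon)$. This proves Theorem~\ref{thm:upper}.\qed

\subsection{Complexity Analysis (Proof of Corollary~\ref{cor:upper})}
Epoch $k$ makes at most $13k$ refinements and $\cO(k)$ other calls. By Proposition~\ref{prop:reduce}, the first $K$ epochs cost $\cO(\sqrt\kappa K^2)$ calls. Insert the value of $K$ from Theorem~\ref{thm:upper}. In the normalized case, $M=\Theta(\kappa)$ and $\Lambda_\epsilon=\cO(\log(2\kappa/\epsilon))$.\qed

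\section{Proof of Theorem~\ref{thm:lower}}
We use three known devices. Gated links and the resisting oracle come from \cite{carmon}. A quadratic block that amplifies by $\kappa$ and delays by $\sqrt\kappa$ appears in \cite{cjz}, and \cite{zhang} reads it at both ends as we do. Bounded functions are carried by extra lower-level coordinates in \cite{zhang,py}. The new ingredient is the binary-search chain, which takes the place of the hierarchy in \cite{zhang}.

\subsection{Notation}
Fix nondecreasing $C^\infty$ functions $s,p,\sigma$ on $\R$ whose derivatives have compact support, such that:
\begin{itemize}
\item $s=0$ on $(-\infty,1]$ and $s=1$ on $[2,\infty)$;
\item $0\le p\le\bar p$ for a constant $\bar p$, and $p'\ge5$ on $[-1,2]$;
\item $\sigma(t)=t$ on $[-1,1]$, and $\sigma'\le1$.
\end{itemize}
Put $M_0=\max\{L_f,\rho C/\mu\}\in[M/3,M]$, $\vartheta=M_0/L_f$, $m=\lceil2\log_2\vartheta\rceil$ and $r_j=2^{3j/4}$.

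Take a complete binary tree with leaves at level $0$ and root at level $n\ge1$. A leaf owns one index, which forms its list. An inner node $\nu$ with children $\nu_L,\nu_R$ owns two indices $a,b$, and its list is
\[
(\text{list of }\nu_L,\ a,\ \text{list of }\nu_R,\ b).
\]
Number the root's list $1,\dots,N$, where $N=3\cdot2^n-2$. Let $j(i)$ be the level of the owner of $i$. For $u,u'\in\R^N$, let $u^{(j)}$ be the part of $u$ at level $j$, and put
\[
t_i=u_i/r_{j(i)},\qquad s_i=s(t_i),\qquad\tilde s_i=s(2t_i),\qquad p_i=p(u_i'/r_{j(i)}).
\]

\subsection{A Binary-Search Chain}
Let $B_0=\bar p$ and $B_j=2B_{j-1}+3\bar pr_j$. Since $\sum_j2^{-j}r_j<\infty$, we have $B_j\le c_B2^j$ for a universal $c_B$. For a leaf with index $i$, set $G_\nu=T_\nu=p_i$. For a node at level $j\ge1$, set
\begin{align*}
T_\nu&=B_{j-1}s_a+r_j\big[(s_{a-1}+\tilde s_a)p_a+s_{b-1}p_b\big],\\
G_\nu&=T_\nu+(1-s_a)G_{\nu_L}+s_aG_{\nu_R}.
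\end{align*}
Let $G(u,u')$ be the function at the root. Unrolling the recursion gives
\[
G=\sum_{j=0}^nG^j,\qquad G^j=\sum_{\nu\text{ at level }j}\pi_\nu T_\nu .
\]
The weight $\pi_\nu$ has one factor for each strict ancestor of $\nu$. The factor is that ancestor's $s_a$ if $\nu$ lies in its right subtree, and $1-s_a$ otherwise.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] At level $j$, $0\le G_\nu\le B_j$, and $G_\nu$ is nondecreasing in every coordinate of $(u,u')$.
\item[(b)] $\|D^kG^j\|\lesssim2^jr_j^{-k}$ for $k=0,1,2,3$.
\item[(c)] If $u'=u$, $t_N\le2$ and all $t_i\ge-1$, then some $i$ has $t_i\le2$ and $\partial G/\partial u_i'\ge5$.
\item[(d)] If $u_i=0$ for all $i\ge i_0$, then $\partial G^j/\partial u_i=0$ for $i\ge i_0$, and $\partial G^j/\partial u_i'=0$ for $i>i_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use induction on the level. The coefficient of $s_a$ in $G_\nu$ is $B_{j-1}+G_{\nu_R}-G_{\nu_L}\ge0$, and all other coefficients are plainly nonnegative.

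(b) Fix $j$, a point and a unit direction $\xi$. For a function $\phi$, put
\[
[\phi]=\sum_{k=0}^3\frac{r_j^k}{k!}\,\big|D^k\phi[\xi,\dots,\xi]\big|
\]
at that point. This quantity is subadditive, and it is submultiplicative by the Leibniz rule. At level $j$, $T_\nu$ involves only indices of levels $j$ and $j-1$, so $[T_\nu]\lesssim2^j$. An ancestor at level $l>j$ has $[s_a]+[1-s_a]\le1+\cO(r_j/r_l)$, because the two terms of order zero sum to one. Summing down the tree,
\[
\sum_{\nu\text{ at level }j}[\pi_\nu]\le\prod_{l>j}\big(1+\cO(r_j/r_l)\big)\lesssim1 .
\]
Hence $[G^j]\lesssim2^j$. Polarization gives the bounds on the operator norms.

(c) We prove the statement for every $G_\nu$, with the last index of its list in place of $N$. It is clear for a leaf. For an inner node, assume $t_b\le2$.
\begin{itemize}
\item If $1\le t_a\le2$, then $\tilde s_a=1$, and we take $i=a$.
\item If $t_a<1$, then $G_{\nu_L}$ has weight one. If $t_{a-1}\le2$, apply the induction hypothesis to $\nu_L$. Otherwise $s_{a-1}=1$, and we take $i=a$.
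\item If $t_a>2$, then $G_{\nu_R}$ has weight one. If $t_{b-1}\le2$, apply the induction hypothesis to $\nu_R$. Otherwise $s_{b-1}=1$, and we take $i=b$.
\end{itemize}

(d) For $i\ge i_0$, both $s_i$ and $\tilde s_i$ vanish near the point. For $i>1$, every occurrence of $p_i$ is multiplied by $s_{i-1}$ or by $\tilde s_i$. For an inner node this is explicit. For a leaf $\nu$, the index $i-1$ is the index $a$ of the lowest ancestor that has $\nu$ in its right subtree, so $s_{i-1}$ is a factor of $\pi_\nu$.
\end{proof}

Part (c) does not cover very negative coordinates, so we add confining terms. Coordinates of level $j$ occur only in those $G^l$ with $l\le j+1$. By (b), the level-$j$ block of the gradient of $u\mapsto G(u,u)$ thus has norm at most $c_12^{j/4}$ for a universal $c_1$. Put $\vartheta_j=\max\{\vartheta,r_j\}$ and $R_j=\sqrt2(c_1+1)2^{j/4}\vartheta_j$. With $j$ always ranging over $0,\dots,n$, define
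\begin{gather*}
V(u)=\sum_j\frac{R_j^2}{\vartheta_j}\Big(\sqrt{1+\|u^{(j)}\|^2/R_j^2}-1\Big),\qquad W_j(u)=\frac{R_j^2}{2r_j}\,\sigma\big(\|u^{(j)}\|^2/R_j^2\big),\\
F(u)=V(u)+\sum_{j<m}W_j(u)-G(u,u).
\end{gather*}
\begin{lemma}\label{lem:F}
We have $F(0)-\inf F\le c_B2^n$. If $u_N=0$, then $\|\nabla F(u)\|\ge1/2$.
\end{lemma}
\begin{proof}
The first claim follows from $F(0)\le0$ and $F\ge-B_n$. The $i$-th partial derivative of $V+\sum_{j<m}W_j$ is $\theta_{j(i)}t_i$, where
\[
\theta_j=\frac{r_j}{\vartheta_j}\big(1+\|u^{(j)}\|^2/R_j^2\big)^{-1/2}+\mathbf 1_{j<m}\,\sigma'\big(\|u^{(j)}\|^2/R_j^2\big)\in(0,2].
\]
\textbf{Case 1: $\|u^{(j)}\|\ge R_j$ for some $j$.} The level-$j$ block of this gradient has norm at least $R_j/(\sqrt2\vartheta_j)=(c_1+1)2^{j/4}$. Hence $\|\nabla F\|\ge1$.

\noindent\textbf{Case 2: $\|u^{(j)}\|<R_j$ for all $j$.} Then every $\theta_j\ge1/\sqrt2$, since $\sigma'=1$ on $[0,1]$ and $\vartheta_j=r_j$ for $j\ge m$. If some $t_i<-1$, Lemma~\ref{lem:chain}(a) gives $\partial_iF\le-1/\sqrt2$. Otherwise Lemma~\ref{lem:chain}(a) and (c) give an index $i$ with $\partial_iF\le4-5=-1$.
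\end{proof}

Let $\mathcal P$ consist of the \emph{fine pieces} $-G^j$ and $W_j$ with $j<m$, viewed as functions of $(u,u')$. Each piece $P$ has a level $j_P$, a slope $\gamma_P$ and a scale $R_P$ such that
\[
\|D^kP\|\lesssim\gamma_PR_P^{1-k}\qquad(k=0,1,2,3).
\]
For $-G^j$ take $(\gamma_P,R_P)=(2^{j/4},r_j)$. For $W_j$ take $(R_j/r_j,R_j)$, which is valid because $\sigma'$ has compact support. Since $2^{j/2}<\vartheta$ for $j<m$,
\begin{equation}\label{eq:sums}
\sum_P2^{j_P/4}\gamma_P\lesssim\sum_{j<m}\big(2^{j/2}+\vartheta2^{-j/4}\big)\lesssim\vartheta,\qquad
\sum_P\frac{2^{j_P/4}\gamma_P}{R_P}\le\sum_j\big(2^{-j/4}+2^{-j/2}\big)\lesssim1 .
\end{equation}
The \emph{coarse part} is $F_c(u,u')=V(u)-\sum_{j\ge m}G^j(u,u')$. The function $V$ is separable over levels, so
\begin{equation}\label{eq:coarse}
\|\nabla F_c\|\lesssim2^{n/4},\qquad\|\nabla^2F_c\|\lesssim\frac1\vartheta+\sum_{j\ge m}2^{-j/2}\lesssim\frac1\vartheta .
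\end{equation}

\subsection{The Bilevel Instance}
Let $c_0\in(0,1]$ be a small universal constant. The constant $c$ of the theorem is chosen after $c_0$. Define $A,\lambda>0$ by
\[
\frac A\lambda=\frac{32\sqrt\epsilon}\kappa,\qquad\frac A{\lambda^2}=c_0M_0,\qquad\text{so that}\quad A=\frac{1024\,\epsilon}{c_0M_0\kappa^2}.
\]
Let $n$ be the largest integer with $Ac_B2^n\le\Delta$. The first bound in \eqref{eq:range} ensures $n\ge1$.

Put $q=\lfloor\sqrt\kappa/15\rfloor\ge1$ and $Q=2\mu I+\frac{L_g}8\mathsf L$, where $\mathsf L$ is the Laplacian of the path on $3q$ vertices. Let $e_{\rm in}$ and $e_{\rm out}$ be the indicator vectors of the first $q$ and the last $q$ vertices, scaled to unit length. The nonzero eigenvalues of $\mathsf L$ are $4\sin^2(\pi k/6q)$ for $0<k<3q$, and they lie in $[4/(9q^2),4]$. Hence
\[
\Big\|Q^{-1}-\frac{\mathbf 1\mathbf 1^\top}{6q\mu}\Big\|\le\frac{18q^2}{L_g}\le\frac1{12\mu}.
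\]
It follows that $c_{\rm in}=\mu\langle e_{\rm in},Q^{-1}e_{\rm in}\rangle$ and $c_{\rm out}=\mu\langle e_{\rm out},Q^{-1}e_{\rm in}\rangle$ are both at least $\frac16-\frac1{12}=\frac1{12}$.

The upper variable is $x\in\R^N$. The lower variable is $(y,z)$, with $y=(y^1,\dots,y^N)\in(\R^{3q})^N$ and $z\in\R^{\mathcal P}$. Define a linear map $\Pi y=(u,u')$, of norm $\cO(1/\lambda)$, by
\[
u_i=\frac{\langle e_{\rm out},y^i\rangle}{\lambda c_{\rm out}},\qquad u_i'=\frac{\langle e_{\rm in},y^i\rangle}{\lambda c_{\rm in}} .
\]
For each piece put $C_P=2^{-j_P/4}C/8$, $\omega_P=\lambda R_P$ and $\zeta_P(y)=\frac A{C_P}\big(P(\Pi y)-P(0)\big)$. The instance is
\begin{align*}
f&=AF_c(\Pi y)+\sum_PC_Pz_P,\\
g&=\sum_{i=1}^N\Big(\frac12\langle y^i,Qy^i\rangle-\frac{L_g}8x_i\langle e_{\rm in},y^i\rangle\Big)+\mu\|z\|^2+\mu E,\qquad
E=\sum_P\Big(\zeta_P^2-2\omega_P\,\sigma\Big(\frac{z_P}{\omega_P}\Big)\zeta_P\Big).
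\end{align*}

\begin{lemma}\label{lem:instance}
If $c_0$ and then $c$ are small enough, the instance satisfies Assumptions~\ref{as:1}--\ref{as:3} with $x_0=0$. The function $f$ is $C$-Lipschitz, and the lower-level solution at $x=0$ is $0$. If $x_N=0$, then $\|\nabla\Phi(x)\|\ge2\sqrt\epsilon$.
\end{lemma}
\begin{proof}
\textbf{Upper level.} We have $\sum_PC_P^2\le C^2/4$. By \eqref{eq:coarse} and the third bound in \eqref{eq:range},
\[
\|\nabla_yf\|^4\lesssim\Big(\frac A\lambda\Big)^4\frac\Delta A\lesssim\frac{\epsilon M\Delta}{\kappa^2}\le cC^4,\qquad\|\nabla^2f\|\lesssim\frac A{\lambda^2\vartheta}=c_0L_f .
\]
So $f$ is $C$-Lipschitz and $L_f$-smooth.

\textbf{Lower level.} Put $\eta_P=A\gamma_P/(\lambda C_P)$. Then $\|D^k\zeta_P\|\lesssim\eta_P\omega_P^{1-k}$ for $k\le3$. By \eqref{eq:sums} and the second bound in \eqref{eq:range},
\[
\sum_P\eta_P\lesssim\frac{\sqrt\epsilon\,\vartheta}{\kappa C}\le\sqrt c,\qquad\sum_P\frac{\eta_P}{\omega_P}\lesssim\frac{c_0M_0}C .
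\]
In particular, $\eta_P\le1$ and $|\zeta_P|<\omega_P$ for small $c$. The $k$-th derivative of $\omega_P\sigma(\cdot/\omega_P)$ is $\cO(\omega_P^{1-k})$, so the Leibniz rule gives $\|D^kE\|\lesssim\sum_P\eta_P\omega_P^{2-k}$.

For $k=2$ this yields $\|\nabla^2E\|\le1$. Hence $g$ is $\mu$-strongly convex in $(y,z)$, and $\|\nabla^2g\|\le3\mu+\frac58L_g\le L_g$. For $k=3$ there are two cases. If $m=0$, then $E=0$. If $m>0$, then $M_0=\rho C/\mu$, and $\|D^3g\|\lesssim c_0\rho$. In both cases $\nabla^2g$ is $\rho$-Lipschitz.

\textbf{Hyperobjective.} Where $|z_P|<\omega_P$ for all $P$, we have $\|z\|^2+E=\|z-\zeta(y)\|^2$. The point with $y^i=\frac{L_g}8x_iQ^{-1}e_{\rm in}$ and $z=\zeta(y)$ is therefore stationary in $(y,z)$. By strong convexity it is the lower-level solution, and it vanishes at $x=0$. At this point $u=u'=\kappa x/(8\lambda)$, so
\[
\Phi(x)=AF\big(\kappa x/(8\lambda)\big)+\text{const}.
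\]
Lemma~\ref{lem:F} bounds the gap by $Ac_B2^n\le\Delta$. When $x_N=0$, it gives $\|\nabla\Phi(x)\|\ge A\kappa/(16\lambda)=2\sqrt\epsilon$.
\end{proof}

\subsection{Counting the Oracle Calls}
Order the coordinates in groups. For $i=1,\dots,N$ in turn, list the following $q+2$ groups:
\begin{itemize}
\item $x_i$ together with the first $q$ coordinates of $y^i$;
\item each of the $q$ middle coordinates of $y^i$, one at a time;
\item the last $q$ coordinates of $y^i$.
\end{itemize}
Add $z$ to the very first group. Let $S_t$ be the span of the first $t$ groups, with $S_0=\{0\}$.

We claim that $\nabla f$ and $\nabla g$ map $S_t$ into $S_{t+1}$ for $t<N(q+2)$. The quadratic part of $g$ couples only equal or adjacent groups. The other terms depend only on $z$ and on the functions $G^j,V,W_j$ of $\Pi y$. Let $i_0$ be the first block whose last group is not among the first $t$ groups. On $S_t$ we have $u_i=0$ for $i\ge i_0$, so the derivatives of $V$ and $W_j$ in these $u_i$ vanish. Together with Lemma~\ref{lem:chain}(d), this shows that only $z$, the $u_i$ with $i<i_0$, and the $u_i'$ with $i\le i_0$ contribute to the gradients. These involve only the first $t+1$ groups, which proves the claim. Differentiating along $S_t$ shows that, at points of $S_t$, the matrix $\nabla^2g$ also maps $S_t$ into $S_{t+1}$.

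Now consider a deterministic algorithm that makes $T\le(N-1)(q+2)$ calls, and treat its output as query $T+1$. Write $\bar y$ for the whole lower variable. For matrices $U_x,U_y$ with orthonormal columns and sufficiently many rows, set
\[
f_U(x,\bar y)=f(U_x^\top x,U_y^\top\bar y),\qquad g_U(x,\bar y)=g(U_x^\top x,U_y^\top\bar y)+\mu\|\bar y-U_yU_y^\top\bar y\|^2 .
\]
This pair satisfies the same assumptions, and its hyperobjective is $\Phi(U_x^\top x)$.

Choose the columns of group $t$ after query $t$ is made. Take them orthogonal to all earlier columns and to all points and vectors in queries $1,\dots,t$. Choose the columns left after query $T+1$ in the same way. Then the point and the vector of query $t$ are mapped into $S_{t-1}$. By the claim, the answer to that query depends only on the columns of groups $1,\dots,t$. All answers are therefore consistent with the final $U_x,U_y$.

The output is mapped into $S_T$, while $x_N$ lies in group $(N-1)(q+2)+1>T$. By Lemma~\ref{lem:instance}, the output is not $\epsilon$-stationary. Finally,
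\[
(N-1)(q+2)\ge2^n\frac{\sqrt\kappa}{15}\ge\frac{\Delta\sqrt\kappa}{30c_BA}\ge\frac{c\,\kappa^{5/2}M\Delta}\epsilon
\]
for small enough $c$. This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:stfbo}}
In this section, hidden constants may depend on the problem constants and the initialization, but not on $T$. Let $h_t,p_t,q_t$ be the norms of $\nabla_x\cL,\nabla_yg,\nabla_y\cL$ at $(x_t,y_t,v_t)$. With $v^*$ as in the proof of Proposition~\ref{prop:error}(b), put
\[
Y_t=\|y_t-y^*(x_t)\|,\quad Z_t=\|v_t-v^*(x_t)\|,\quad s_t=\|x_{t+1}-x_t\|,\quad S=\sum_{t<T}\varphi_{t+1}s_t^2 .
\]
Since $\cL(\cdot,\cdot,v^*(x))$ is $M$-smooth, $v^*$ is $M(1+\kappa)/\mu$-Lipschitz. For the same reason, at iteration $t$,
\begin{equation}\label{eq:lin}
\big\|\nabla_y\cL+\nabla^2_{yy}g\,(v_t-v^*(x_t))\big\|\le MY_t,\qquad\|\nabla_x\cL-\nabla\Phi(x_t)\|\le MY_t+L_gZ_t .
\end{equation}
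Also $\mu Y_t\le p_t\le L_gY_t$. Hence $p_t+q_t$ and $Y_t+Z_t$ are within constant factors of each other. All three updates have bounded length, so $Y_t$ and $Z_t$ change by $\cO(1)$ per iteration.

\medskip\noindent\textbf{Step 1: tracking errors.}
A gradient step of size at most $1/L_g$ is a contraction. Together with \eqref{eq:lin}, this gives
\begin{align*}
Y_{t+1}&\le(1-\mu/\beta_{t+1})Y_t+\kappa s_t&&\text{if }\beta_{t+1}\ge L_g,\\
Z_{t+1}&\le(1-\mu/\varphi_{t+1})Z_t+MY_t/\varphi_{t+1}+\cO(s_t)&&\text{if }\varphi_{t+1}\ge L_g .
\end{align*}
The iterations before the first condition holds have $\sum p_t^2\le L_g^2$. They contribute $\cO(1)$ to $\sum Y_t^2$, and $Y_t=\cO(1)$ when the condition first holds. The same is true of $Z_t$ and the second condition, since the iterations before it have $\sum(p_t^2+q_t^2)\le2L_g^2$.

Square both recursions using $((1-\theta)a+b)^2\le(1-\theta)a^2+b^2/\theta$, and telescope. Since $\beta_t\le\varphi_t$, we get first $\sum_{t<T}Y_t^2/\beta_{t+1}\lesssim1+S$ and then $\sum_{t<T}Z_t^2/\varphi_{t+1}\lesssim1+S$. Therefore
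\[
E:=\sum_{t<T}\frac{p_t^2+q_t^2}{\varphi_{t+1}}\lesssim1+S .
\]

\noindent\textbf{Step 2: descent.}
By Proposition~\ref{prop:error}(b) and \eqref{eq:lin},
\[
\Phi(x_{t+1})\le\Phi(x_t)-\frac{h_t^2}{2\alpha_{t+1}\varphi_{t+1}}+\frac{\cO(p_t^2+q_t^2)}{\alpha_0\varphi_{t+1}}+\ell s_t^2 .
\]
Summing gives $D:=\sum_{t<T}h_t^2/(\alpha_{t+1}\varphi_{t+1})\le c_2(1+S)$, with $c_2>0$ independent of $T$.

\medskip\noindent\textbf{Step 3: boundedness.}
We have $S=\sum_{t<T}h_t^2/(\alpha_{t+1}^2\varphi_{t+1})$. The terms with $\alpha_{t+1}\le2c_2$ sum to at most $4c_2^2/(\alpha_0^2\varphi_0)$. The other terms sum to at most $D/(2c_2)\le(1+S)/2$. So $S$ is $\cO(1)$, and then so are $D$ and $E$. It follows that $\varphi_T\le\varphi_0+E$ and $\alpha_T\le\alpha_0+\varphi_TD$ are bounded. By \eqref{eq:lin},
\[
\sum_{t<T}\|\nabla\Phi(x_t)\|^2\lesssim\sum_{t<T}(h_t^2+p_t^2+q_t^2)\le\alpha_T^2+2\varphi_T^2=\cO(1).
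\]
This proves Theorem~\ref{thm:stfbo}.\qed

\end{document}
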